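# Program Evaluation with Remotely Sensed Outcomes under Unstable Sensors and Direct Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments that measure outcomes by satellite learn how images depend on outcomes from a separate, labeled sample. The leading identification theorem assumes that this dependence is the same in both samples and, unless treated units are labeled, that treatment has no direct effect on the image. We show that treatment effects can be point identified when both assumptions fail. We hold fixed only the odds ratio between image and outcome, and let each treatment–covariate cell distort the distribution of images by an unknown function. The logarithms of these distortions obey known linear restrictions. Under a relevance condition on the labeled sample, we compute the sharp identified set for every integer matrix of restrictions. Outside knife-edge cases, a cell's outcome distribution is identified if and only if its column is nonzero and is not repeated among cells that use the same labeled data. One restriction can therefore identify any number of cells. We also give a root-$n$ estimator, and confidence sets that remain valid when identification fails.

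## 1 Introduction

When surveys are too expensive, researchers evaluate programs with remotely sensed variables (RSVs) such as satellite images. Rambachan, Singh and Viviano (2024) identify treatment effects in this setting by combining an experiment, which records treatments and images, with an observational sample, which records outcomes and images. Their main theorem rests on two conditions. The first is *stability*: given the outcome, treatment and covariates, images have the same distribution in both samples. The second is that either some labeled units are treated, or treatment has *no direct effect* on the image.

Both conditions can fail in the same study. Labeled villages may be photographed in another season, or surveyed because they lie near a visible road. A cash transfer may change roofs even when consumption is unchanged, and a new program has no treated villages in any past survey.

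Our main contribution is an identification theorem that allows both failures at once. In each treatment–covariate cell, we let the density of the image given the outcome be multiplied by an unknown function of the image, which we call a *tilt*. The researcher imposes linear restrictions on the log tilts, collected in a matrix $C$ with one column per cell. The existing theorem is the case $C=I$, in which all $J$ tilts are constant. We characterize the identified set for every $C$. The number of restrictions needed for point identification falls from $J$ to one, and with no restriction nothing is identified.

For intuition, a tilt enters the log density of images additively, whereas a change in the outcome distribution enters through the logarithm of a mixture. A row of $C$ cancels the tilts and leaves a signed sum of log mixtures. Such a sum can be decomposed in only one way, and the coefficient on each term reveals which cell produced it.

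The theorem has consequences for design. With one pooled labeled sample, an unstable sensor, and an arbitrary direct effect common to all strata, three covariate strata identify the potential outcome distributions and two do not. With no covariates and a direct effect that is log-linear in dose, three doses suffice exactly when they are unequally spaced.

These gains have two costs. We need a richer RSV than under stability, and a binary RSV is not enough. Our inference results also need predictions that converge faster than $n^{-1/4}$, whereas inference under stability needs no rate.

**Related Work:** The June 2026 revision of Rambachan, Singh and Viviano (2024) keeps both conditions in its main identification theorems. It treats direct effects in a separate extension (its Section 5.5), with which we make no formal comparison. Dell and Rambachan (2026) contrast stability of the measurement given the outcome with stability of the outcome given the measurement. Our odds ratio assumption contains both.

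That assumption is not new. It is the logistic additive selection model of Hirano et al. (2001), who use a refreshment sample to learn the outcome distribution. It is also the factorizable joint shift of He, Yang and Wang (2022). Tasche (2022) characterizes this model for one unlabeled sample and shows that it is not identified; see also Tasche (2026). Our preliminary Theorem 3.1 extends his characterization to several cells.

The closest identification results concern one tilt shared by all unlabeled samples, with finitely many outcomes and signals. This is blind gain calibration (Balzano and Nowak, 2007), for which Li, Lee and Bresler (2016) give the sharp generic sample size. Xie, Gui and Wang (2022) give a necessary and sufficient condition when the mixture proportions have full rank. Our Example 1 is a causal version of that problem. A shared tilt rules out a direct effect that the labeled sample does not reveal. What is new here is Theorem 3.2, which allows a different tilt in every cell, arbitrary restrictions, and general outcome spaces.

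More broadly, identification through the curvature of a logit recalls Hausman, Abrevaya and Scott-Morton (1998), and recovering parameters from complex poles is an idea used by Fefferman (1994) for neural networks. For inference we combine cross-fitting (Chernozhukov et al., 2018) with test inversion (Stock and Wright, 2000).

## 2 Setup and Identifying Assumptions

Units are independent and identically distributed, and each belongs to an experimental sample ($S=e$) or an observational sample ($S=o$). The treatment $D$ and the pre-treatment covariate $X$ take finitely many values. The outcome $Y\in\mathcal Y$, which is not constant, and the RSV $R$ take values in standard Borel spaces. We observe $(X,D,R)$ in the experiment. In the observational sample we observe $(Y,R)$, and possibly $X$ and $D$.

A *cell* $j=(d,x)$ consists of the experimental units with $D=d$ and $X=x$. There are $J$ cells. The observational sample is partitioned into *references* $t$, and each cell $j$ is matched to a reference $t(j)$. This may be the pooled observational sample, its stratum $X=x$, or its units with $(D,X)=(d,x)$.

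Let $G$ denote the cell or reference containing a unit. We write $p_j(y,r)$ and $p_t(y,r)$ for the joint density of $(G,Y,R)$ at $G=j$ and $G=t$, with respect to a product $dy\,dr$ of $\sigma$-finite measures. The density of $R$ is $p(r)$.

### 2.1 Causal Estimands

Let $\mu_{d,x}$ be the distribution of the potential outcome $Y(d)$ given $X=x$ and $S=e$. For a bounded function $w$, write $\mu_j(w)=\int w\,d\mu_j$. The effect of a given treatment $d$ relative to the control is

$$\theta_w=\sum_x \mathbb P(X=x\mid S=e)\{\mu_{d,x}(w)-\mu_{0,x}(w)\}. \tag{1}$$

Identifying the distributions $\mu_j$ identifies every such effect, as well as quantile effects and effects on unbounded integrable outcomes.

### 2.2 Identifying Assumptions

**Assumption 1** (Randomization and overlap)**.** We have $Y=Y(D)$ and $D\perp\!\!\!\perp\{Y(d)\}_d\mid X,S=e$. Every cell and reference has positive probability, and $p_t(y,r)>0$ almost everywhere for every reference $t$.

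Positivity of $p_t$ corresponds to the support and coverage conditions in the 2026 revision of Rambachan, Singh and Viviano (2024). The next assumption replaces stability.

**Assumption 2** (Odds ratio stability)**.** For each cell $j$, there are unknown finite functions $a_j\ge0$ and $g_j>0$ such that

$$p_j(y,r)=a_j(y)\,g_j(r)\,p_{t(j)}(y,r).$$

The *weight* $a_j$ lets the outcome distribution differ freely from the reference. The *tilt* $g_j$ changes the sensor: the density of $R$ given $Y=y$ is multiplied by $g_j(r)$ and renormalized. We impose no smoothness, bound or parametric form on it. Tilts cover, for instance, selection into a sample on any feature of the image, and any additive shift of a homoskedastic Gaussian embedding.

**Assumption 3** (Restrictions on tilts)**.** There is a known integer matrix $C$, with columns $C_1,\dots,C_J$, such that $\prod_j g_j(r)^{c_j}$ is almost everywhere constant for every row $c$.

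The conditions of Rambachan, Singh and Viviano (2024) make every tilt constant. The references are the strata when there is no direct effect, and the treatment–stratum pairs when treated units are labeled. With those references, their model satisfies Assumptions 2 and 3 for every $C$. We have three weaker choices than $C=I$ in mind. Below, $e_j$ denotes a unit vector.

**Example 1** (Unstable sensor)**.** Treatment is binary. The sensor differs between samples, in a way that may vary by stratum but is shared by the arms: $g_{1,x}=g_{0,x}$. The rows of $C$ are $e_{1,x}-e_{0,x}$. ▲

**Example 2** (Unstable sensor and direct effect)**.** A binary treatment also alters the image directly, and no labeled unit is treated. Suppose $g_{d,x}=g'_d\,g''_x$ for arbitrary positive functions $g'_d$ and $g''_x$. Fixing a stratum $x_0$, the rows are $e_{1,x}-e_{0,x}-e_{1,x_0}+e_{0,x_0}$ for $x\ne x_0$. Neither the sample, the treatment nor the covariate is excluded from the sensor. ▲

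**Example 3** (Doses)**.** There is no covariate, one reference, and three integer doses $0<d_1<d_2$. Suppose $\log g_d(r)=\gamma_0(r)+d\,\gamma_1(r)$ for arbitrary functions $\gamma_0$ and $\gamma_1$. Then $C$ is the single row $(d_2-d_1,\,-d_2,\,d_1)$. ▲

Our last assumption involves only the observational sample. For a row $c$, let $h_t(c)=\sum_{j:t(j)=t}|c_j|$.

**Assumption 4** (Relevance)**.** The following holds for each row $c$. Let $\varphi$ be a measurable function of outcomes $(y_{t,i})_{t,\,i\le h_t(c)}$ that is symmetric within each block $t$. If

$$\int\varphi\,\prod_t\prod_{i\le h_t(c)}p_t(y_{t,i},r)\,dy_{t,i}$$

converges absolutely and equals zero for almost every $r$, then $\varphi=0$ almost everywhere.

For finite $\mathcal Y$, this says that no nonzero polynomial, homogeneous of degree $h_t(c)$ in the outcome predictions $\mathbb P(Y=\cdot\mid R,G=t)$ of each reference $t$, vanishes almost surely. For $C=I$ it is the rank condition needed under stability.

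**Lemma 2.1.** *Let Assumption 1 hold.*

1. *If $\mathcal Y$ is finite and the joint support of the references' outcome predictions has nonempty interior in the product of simplices, then Assumption 4 holds for every $C$.*
2. *With a binary outcome and one reference, Assumption 4 holds if and only if the prediction has more than $\max_c\|c\|_1$ support points.*
3. *With $\mathcal Y$ a compact interval and one reference, Assumption 4 holds if, in that reference, $R\mid Y=y\sim\mathcal N\{(y,y^2,\dots,y^h),I\}$ with $h\ge\max_c\|c\|_1$.*

*Proof.* See Appendix B.1. □

### 2.3 Assuming Stability Can Reverse the Sign

Let $Y$ be binary and let $\theta$ be the average effect. Suppose that $R\mid Y=y$ is $\mathcal N(y,1)$ in every observational stratum and $\mathcal N(\sigma^2y+\gamma d,\sigma^2)$ in cell $(d,x)$. Dividing the densities shows that this is an instance of Example 2, with

$$\log g_{d,x}(r)=(1-\sigma^{-2})r^2/2+\gamma d r/\sigma^2.$$

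The stability-based formula, with $R$ as its representation, divides the treatment contrast in the mean of $R$ by the observational outcome contrast. It returns $\sigma^2\theta+\gamma$, which can be any real number. By Lemma 2.1 and Corollary 3.1 below, the same data identify $\theta$ with three strata, outside a null set of outcome probabilities.

## 3 Main Result

Let $q_j(R)=\mathbb P(G=j\mid R)$. For a function $u$ of the outcome, define

$$T_ju(R)=\mathbb E\big[u(Y)1\{G=t(j)\}\mid R\big].$$

Both are predictions of observed variables from the RSV, so neither requires a generative model of images.

### 3.1 Special Case: Three Doses and a Binary Outcome

We first illustrate the argument in Example 3. Let $\lambda(r)$ be the odds of $Y=1$ given $R=r$ in the observational sample, and suppose its support contains an interval. Suppose also that the ratios $\xi_d=a_d(1)/a_d(0)$ are positive, finite and distinct.

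**Step 1: Tilted mixtures.** Summing Assumption 2 over the outcome gives

$$q_d(r)=a_d(0)\,g_d(r)\,\mathbb P(Y=0,S=o\mid R=r)\,\{1+\xi_d\lambda(r)\}.$$

**Step 2: Cancelling the tilts.** The row $c$ removes the tilts, and its entries sum to zero. Hence

$$\sum_dc_d\log q_d(r)=\text{constant}+\sum_dc_d\log\{1+\xi_d\lambda(r)\}.$$

**Step 3: Separating the arms.** The right side is therefore a known function of $\lambda$. Its derivative is the rational function $\sum_dc_d/(\lambda+1/\xi_d)$. The poles reveal the three numbers $\xi_d$, and the residues $c_d$ reveal the arm to which each belongs. Doses $(0,1,3)$ give residues $(2,-3,1)$, which label all arms. Doses $(0,1,2)$ give $(1,-2,1)$, so the outer arms can be exchanged.

**Step 4: Recovering outcomes.** By Bayes' rule,

$$\mathbb P\{Y(d)=1\mid S=e\}=\mathbb E\left[\frac{\xi_d\lambda(R)}{1+\xi_d\lambda(R)}\,\Big|\,D=d,S=e\right].$$

### 3.2 General Identification Result

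A *candidate weight* for cell $j$ is a function $u\ge0$ with $0<T_ju(R)<\infty$ almost surely. It implies the outcome distribution

$$\mu_j^u(w)=\mathbb E\left[\frac{T_j(wu)(R)}{T_ju(R)}\,\Big|\,G=j\right].$$

We write $u\propto u'$ when two functions agree almost everywhere up to a positive factor. The next lemma is the classical uniqueness of scaling to given marginals (e.g., Sinkhorn, 1967).

**Lemma 3.1.** *Under Assumptions 1 and 2, $\mu_j^u=\mu_j^{u'}$ if and only if $u\propto u'$.*

*Proof.* See Appendix B.2. □

Let $\mathcal B$ be the set of profiles $b=(b_1,\dots,b_J)$ of candidate weights such that, for every row $c$ and some constant $\kappa_c$,

$$\prod_j\left(\frac{\mathbb E[1\{G=j\}\mid R]}{\mathbb E[b_j(Y)1\{G=t(j)\}\mid R]}\right)^{c_j}=\kappa_c\quad\text{almost surely}. \tag{2}$$

**Theorem 3.1** (Conditional moments)**.** *Under Assumptions 1–3, $a\in\mathcal B$ and $\mu_j=\mu_j^{a_j}$. The sharp identified set of $(\mu_j)_j$ is $\{(\mu_j^{b_j})_j:b\in\mathcal B\}$.*

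*Proof.* See Appendix B.3. □

Our main theorem solves the system (2). Say that two distinct cells are *tied* if they share a reference and $a_j\propto a_k$. For cells sharing a reference, this means that $Y$ has the same distribution given $R$ in both, so that the RSV is a valid surrogate between them. For finite $\mathcal Y$ and fixed sensors, ties occur only on a Lebesgue null set of outcome distributions, because $a_j(y)\propto\mu_j(\{y\})/\int g_j(r)p_{t(j)}(y,r)\,dr$.

**Theorem 3.2** (Identification with unstable sensors and direct effects)**.** *Let Assumptions 1–4 hold.*

1. *A profile $b$ of candidate weights belongs to $\mathcal B$ if and only if, for every reference $t$ and every function $u$,*
$$\sum_{j:\,t(j)=t,\ b_j\propto u}C_j=\sum_{j:\,t(j)=t,\ a_j\propto u}C_j. \tag{3}$$
2. *If $C_j=0$, the identified set of $\mu_j(w)$ contains every number strictly between $\operatorname{ess\,inf}w$ and $\operatorname{ess\,sup}w$, taken with respect to $dy$.*
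3. *If $C_j\ne0$ and there are no ties, the identified set of $\mu_j$ consists of the distinct distributions*
$$\big\{\mu_j^{a_k}:\ t(k)=t(j),\ C_k=C_j\big\}.$$

*Hence, without ties, $\mu_j$ is point identified if and only if $C_j$ is nonzero and differs from the column of every other cell with the same reference.*

*Proof.* See Appendix B.4. □

A single row with distinct nonzero entries satisfies this criterion for all cells. It leaves any $J-1$ of the tilts entirely free.

**Corollary 3.1.** *Let Assumptions 1–4 hold.*

1. *In Example 1, $\theta_w$ is point identified, with or without ties.*
2. *In Example 2 without ties, all $\mu_j$ are identified from a pooled reference if and only if there are at least three strata. With one reference per stratum, they are identified if and only if there are at least two.*
3. *In Example 3 without ties, all $\mu_j$ are identified if and only if $d_2\ne2d_1$.*

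*Proof.* See Appendix B.5. □

**Remark 1** (The stable case)**.** Take $C=I$ and absorb the constants into $b$. Then (2) reads $\mathbb E[1\{G=j\}-b_j(Y)1\{G=t(j)\}\mid R]=0$, which is the conditional moment in Theorem 3.2 of Rambachan, Singh and Viviano (2024). Equation (3) gives $b_j\propto a_j$, with or without ties. Under Assumption 1, their identification result is thus a special case. □

**Remark 2** (Stability becomes verifiable)**.** Suppose Theorem 3.2 identifies all cells. If some $b$ solves the moment conditions of Remark 1, then $b\in\mathcal B$. Therefore $b_j\propto a_j$, and every tilt $g_j=q_j/T_ja_j$ is constant. Within our model, those moment conditions can be satisfied only if the sensor is in fact stable. □

**Remark 3** (Additional relevance is needed)**.** Consider Example 1 with binary $Y$ and $R$, no covariate, and one reference. The effect equals the treatment contrast in $\mathbb P(R=1)$ divided by $\Lambda(v+\Delta)-\Lambda(v)$. Here $\Lambda$ is the logistic function, $\Delta\ne0$ is the known log odds ratio, and $v$ depends on the tilt. When outcome probabilities are interior, all nearby values of $v$ fit the data. The denominator is not constant on any interval, so a nonzero effect is not identified. □

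## 4 Estimation and Inference

In this section $\mathcal Y$ is finite. Let $Z$ be the indicator vector of a unit's observed category, which is either a cell $j$ or a pair $(t,y)$. The only nuisance function is the classifier $q(R)=\mathbb E[Z\mid R]$. Define $\ell_j(u,z)=\sum_yu(y)z_{t(j),y}$, so that $T_ju(R)=\ell_j(u,q(R))$.

**Choosing a representation:** Normalize all weights to sum to one, and let $\beta=(b,\kappa)$, with true value $\beta^\star=(a,\kappa^\star)$. Write $c_j^+$ and $c_j^-$ for the positive and negative parts of $c_j$. Clearing denominators in (2) gives $m_c(q(R);\beta)=0$, where

$$m_c(z;\beta)=\prod_jz_j^{c_j^+}\ell_j(b_j,z)^{c_j^-}-\kappa_c\prod_jz_j^{c_j^-}\ell_j(b_j,z)^{c_j^+}.$$

Let $H_c(z)$ list the monomials in the coordinates $z_{t,y}$ that have degree $h_t(c)$ in each block $t$. We stack the moments

$$\Psi_c(\beta)=\mathbb E\big[H_c(q(R))\,m_c(q(R);\beta)\big]$$

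into $\Psi(\beta)$. Let $\theta(\beta)$ be (1) evaluated at the cell probabilities $\mathbb E[q_j]$ and at

$$\mu_j^{b_j}(w)=\mathbb E\big[q_j\,\ell_j(wb_j,q)/\ell_j(b_j,q)\big]\big/\,\mathbb E[q_j].$$

**Constructing the estimator:** Split the data into a fixed number of equal folds. Let $\hat q_i$ be the probability vector predicted for unit $i$ by a classifier $\hat q$ trained on the other folds.

**Assumption 5** (Regularity)**.** For a known $\epsilon>0$, all coordinates of $q$ and $\hat q$, and all eigenvalues of $\mathbb E[H_c(q)H_c(q)^\top]$, are at least $\epsilon$. In each fold, $\|\hat q-q\|_{L^2}=o_p(n^{-1/4})$.

The eigenvalue bound is a quantitative form of Assumption 4. Let $h=\max_c\|c\|_1$. Since $g_j=q_j/T_ja_j\in[\epsilon,1/\epsilon]$, we can restrict $\beta$ to the compact set on which each $\kappa_c\in[\epsilon^h/2,\,2\epsilon^{-h}]$.

Form $\hat\Psi(\beta)$ and $\hat\theta(\beta)$ by replacing every expectation $\mathbb E[f(q(R);\beta)]$ with

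$$\frac1n\sum_i\big\{f(\hat q_i;\beta)+\nabla_zf(\hat q_i;\beta)^\top(Z_i-\hat q_i)\big\}. \tag{4}$$

The estimator is $\hat\theta_w=\hat\theta(\hat\beta)$, where $\hat\beta$ minimizes $\|\hat\Psi(\beta)\|$.

**Conducting inference:** Let $\hat V(\beta)$ be the delta-method estimate of the covariance of $\sqrt n(\hat\Psi(\beta),\hat\theta(\beta))$, computed from the summands in (4). Identification can be weak near a tie, so we invert a conservative test:

$$\widehat{CS}=\Big\{\vartheta:\ n\|\hat\Psi(\beta)\|^2+n\{\hat\theta(\beta)-\vartheta\}^2\le\frac{1+\operatorname{tr}\hat V(\beta)}{\alpha}\ \text{ for some }\beta\Big\}.$$

**Theorem 4.1.** *Let Assumptions 1–3 and 5 hold along a sequence of distributions, which may change with $n$.*

1. *$\liminf_n\mathbb P(\theta_w\in\widehat{CS})\ge1-\alpha$.*
2. *Suppose the distribution is fixed, all weights $a_j$ are positive, there are no ties, and every cell meets the criterion of Theorem 3.2. Then $\sqrt n(\hat\theta_w-\theta_w)$ converges to a centered normal distribution whose variance can be consistently estimated, and $\widehat{CS}$ has diameter $O_p(n^{-1/2})$.*
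3. *In Example 1 with $t(0,x)=t(1,x)$ for all $x$, both $|\hat\theta_w-\theta_w|$ and the diameter of $\widehat{CS}$ are $O_p(n^{-1/2})$ along every such sequence.*

*Proof.* See Appendix B.6. □

Part 3 covers programs with no effect, where the tilts and the levels $\mu_j$ are not identified at all. It also covers effects that vanish at any rate.

## A Identification with an Unstable Odds Ratio

A noisier sensor violates Assumption 2. For example, multiplying the covariance of a homoskedastic Gaussian embedding by $\sigma^2$ raises its odds ratio to the power $\sigma^{-2}$. We now allow such a power to be unknown.

Let $\mathcal Y=\{0,\dots,K\}$, let there be one reference $t$, and set $s_y(r)=\log\{p_t(y,r)/p_t(0,r)\}$. Replace Assumption 2 by

$$p_j(y,r)=a_j(y)\,g_j(r)\,p_t(y,r)^\tau,\qquad a_j>0,\quad\tau>0\text{ unknown}. \tag{5}$$

**Theorem A.1.** *Let Assumptions 1 and 3 and Equation (5) hold, where $C\ne0$ may have real entries and its rows sum to zero. Suppose the support of $(s_1(R),\dots,s_K(R))$ has nonempty interior and there are no ties. Then $\tau$ is identified. Among positive weights, Theorem 3.2 holds with $T_ju(r)=\sum_yu(y)p_t(y,r)^\tau/p(r)$.*

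*Proof.* The proofs of Lemma 3.1 and Theorem 3.1 apply unchanged for each fixed power. With $s_0=0$, define

$$F_c(s;\tau,a)=\sum_jc_j\log\sum_ya_j(y)e^{\tau s_y}.$$

Because rows sum to zero, a pair $(\tau',b)$ fits the data if and only if each $F_c(s;\tau,a)-F_c(s;\tau',b)$ is constant on the support of $s(R)$. By analyticity, it is then constant on $\mathbb R^K$. Differentiating in $s_1$ gives

$$\sum_jc_j\frac{\tau e^{\tau s_1}}{e^{\tau s_1}+L_j}=\sum_jc_j\frac{\tau'e^{\tau's_1}}{e^{\tau's_1}+L'_j},\qquad L_j=\sum_{y\ne1}\frac{a_j(y)}{a_j(1)}e^{\tau s_y}>0,$$

where $L'_j$ is defined in the same way from $(\tau',b)$. This identity extends to complex $s_1$, and term $j$ has residue $c_j$ at each of its poles.

Outside a null set of $(s_2,\dots,s_K)$, the $L_j$ are distinct. For a nonzero row, the left side then has poles, whose imaginary parts are exactly the odd multiples of $\pi/\tau$. So the right side has poles too. By periodicity, their imaginary parts are exactly the odd multiples of $\pi/\tau'$. Hence $\tau'=\tau$.

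Outside a further null set, two of the numbers $L_j,L'_k$ coincide only when the corresponding weights are proportional. Comparing residues gives (3). Conversely, (3) and $\tau'=\tau$ make the difference constant. Parts 2 and 3 follow from (3) as in Appendix B.4. □

## B Proofs of Main Results

### B.1 Proof of Lemma 2.1

For finite $\mathcal Y$, block-symmetric functions $\varphi$ are the coefficient tensors of polynomials that are homogeneous of degree $h_t(c)$ in each block. In part 1, such a polynomial vanishes on an open subset of the product of simplices. By homogeneity it vanishes on an open subset of Euclidean space, so it is zero. In part 2, these polynomials correspond to polynomials of degree at most $\|c\|_1$ in the odds. A nonzero one can vanish on a set if and only if that set has at most $\|c\|_1$ points.

For part 3, write $m(y)=(y,\dots,y^h)$ and $p_t(y)=\int p_t(y,r)\,dr$. Consider the signed measure $\varphi\prod_ip_t(y_i)e^{-\|m(y_i)\|^2/2}dy_i$. It is finite, by absolute convergence and compactness. Up to a positive factor, the integral in Assumption 4 is the Laplace transform of its image under $\sum_im(y_i)$. That image has compact support, so it is zero. The first $h$ power sums determine an unordered tuple of at most $h$ numbers. Hence $\varphi$ is a measurable function of $\sum_im(y_i)$, and it vanishes almost everywhere. □

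### B.2 Proof of Lemma 3.1

Sufficiency is immediate. For necessity, note that integrating Assumption 2 over $y$ gives $q_j=g_jT_ja_j$. This is positive, because $p_{t(j)}>0$ and $a_j$ is not null.

Let $\Pi$ be the distribution of $(Y,R)$ with density

$$\frac{u(y)\,p_{t(j)}(y,r)\,q_j(r)}{T_ju(r)\,\mathbb P(G=j)},$$

and define $\Pi'$ from $u'$. They have the same $R$-marginal, and their $Y$-marginals are $\mu_j^u$ and $\mu_j^{u'}$. If these agree, then $\{u>0\}=\{u'>0\}$ up to a null set. Thus $d\Pi'/d\Pi=\xi(y)/\zeta(r)$, where $\xi=u'/u$ and $\zeta=T_ju'/T_ju$. Equality of both marginals gives

$$\int(\xi/\zeta-1)(\arctan\xi-\arctan\zeta)\,d\Pi=0.$$

The integrand is positive unless $\xi=\zeta$. So $\xi(y)=\zeta(r)$ for almost every $(y,r)$ with $u(y)>0$, and $\xi$ is constant by Fubini's theorem. □

### B.3 Proof of Theorem 3.1

Since $0<q_j=g_jT_ja_j\le1$, each $a_j$ is a candidate weight, and Assumption 3 gives $a\in\mathcal B$. Assumption 2 gives $\mathbb E[w(Y)\mid R,G=j]=T_j(wa_j)/T_ja_j$. By randomization, $\mu_j=\mu_j^{a_j}$. The same reasoning applies to every model that generates the observed distribution, which proves one inclusion.

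Conversely, take $b\in\mathcal B$. Define $\tilde g_j=q_j/T_jb_j$ and $\tilde p_j=b_j\tilde g_jp_{t(j)}$. Then $\int\tilde p_j(y,r)\,dy=q_j(r)p(r)$, which is the observed density in cell $j$. The tilts $\tilde g_j$ satisfy Assumption 3 by (2).

Keep the distribution of the observational sample, of $S$, and of the experimental $(X,D)$. Given $X=x$, draw each $Y(d)$ from $\mu_{d,x}^{b_{d,x}}$, independently of $D$. Then draw $R$ from the conditional density of $\tilde p_{D,x}$ given $Y(D)$. This model satisfies Assumptions 1–3, reproduces the observed distribution, and has outcome distributions $\mu_j^{b_j}$. □

### B.4 Proof of Theorem 3.2

**Part 1.** Since $a\in\mathcal B$, we have $b\in\mathcal B$ if and only if, for every row $c$,

$$\prod_j(T_ja_j/T_jb_j)^{c_j}\ \text{ is almost surely constant}. \tag{6}$$

Suppose (3) holds. Group the factors in (6) by reference and by proportionality class of the weight. Within a group the factors agree up to constants, and their exponents sum to zero. So (6) holds.

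Conversely, fix a row $c$ and let $\kappa>0$ be the constant in (6). For each reference $t$, choose from $\{a_j,b_j:t(j)=t\}$ a basis $(\phi_{t,l})_l$ of its span, modulo null sets. Introduce a variable $z_{t,l}$ for each basis element. Expanding $a_j$ and $b_j$ in the basis defines nonzero linear forms $A_j(z)$ and $B_j(z)$. Two of these forms are proportional exactly when they have the same reference and their weights are proportional.

Set $z_{t,l}(R)=\mathbb E[\phi_{t,l}(Y)1\{G=t\}\mid R]$. Then $A_j(z(R))=T_ja_j(R)$ and $B_j(z(R))=T_jb_j(R)$. By (6), the polynomial

$$Q=\prod_jA_j^{c_j^+}B_j^{c_j^-}-\kappa\prod_jA_j^{c_j^-}B_j^{c_j^+}$$

vanishes at $z(R)$ almost surely. It is homogeneous of degree $h_t(c)$ in block $t$. We can therefore write

$$Q(z)=\sum_{\mathbf l}Q_{\mathbf l}\prod_t\prod_{i\le h_t(c)}z_{t,l_{t,i}},$$

with coefficients $Q_{\mathbf l}$ that are symmetric within blocks. Define the block-symmetric function

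$$\varphi=\sum_{\mathbf l}Q_{\mathbf l}\prod_t\prod_{i\le h_t(c)}\phi_{t,l_{t,i}}(y_{t,i}).$$

Its integral in Assumption 4 converges absolutely, because each $\phi_{t,l}$ is a candidate weight. The integral equals $p(r)^{\|c\|_1}Q(z(r))=0$. Hence $\varphi=0$ almost everywhere. Tensor products of linearly independent functions are linearly independent, so $Q$ is the zero polynomial.

Real polynomials factor uniquely, and nonzero linear forms are irreducible. Every linear form $L$ therefore has the same multiplicity in the two products:

$$\sum_{A_j\propto L}c_j^++\sum_{B_j\propto L}c_j^-=\sum_{A_j\propto L}c_j^-+\sum_{B_j\propto L}c_j^+.$$

Rearranging gives $\sum_{A_j\propto L}c_j=\sum_{B_j\propto L}c_j$, which is row $c$ of (3).

**Part 2.** If $C_j=0$, replacing $a_j$ by $u_s=e^{sw}$ preserves (3) for every real $s$. In the reference, the distribution of $Y$ given $R$ has the same null sets as $dy$. Thus $T_j(wu_s)/T_ju_s$ is bounded, is continuous in $s$, and tends to $\operatorname{ess\,sup}w$ as $s\to\infty$ and to $\operatorname{ess\,inf}w$ as $s\to-\infty$. By dominated convergence, the same holds for $\mu_j^{u_s}(w)$. The claim follows from the intermediate value theorem and Theorem 3.1.

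**Part 3.** Take $b\in\mathcal B$, and let $\mathcal J_t$ be the set of cells with reference $t$ and a nonzero column. For $k\in\mathcal J_t$, let $E_k=\{j\in\mathcal J_t:b_j\propto a_k\}$. Without ties, (3) at $u=a_k$ reads

$$\sum_{j\in E_k}C_j=C_k\ne0,$$

so $E_k$ is nonempty. The sets $E_k$ are disjoint subsets of $\mathcal J_t$, and there are $|\mathcal J_t|$ of them. They are therefore singletons that cover $\mathcal J_t$. So each $j\in\mathcal J_t$ has $b_j\propto a_k$ for some $k\in\mathcal J_t$ with $C_k=C_j$.

Conversely, exchanging the weights of two cells with the same reference and column preserves (3). Theorem 3.1 now gives the stated identified set, and Lemma 3.1 shows that its elements are distinct. □

### B.5 Proof of Corollary 3.1

For part 1, fix $x$, drop it from the notation, and use its row of (3). If the arms have different references, then $b_d\propto a_d$ for both arms. Otherwise, for all $u$,

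$$1\{b_1\propto u\}-1\{b_0\propto u\}=1\{a_1\propto u\}-1\{a_0\propto u\}.$$

If $a_1\not\propto a_0$, taking $u=a_1$ and $u=a_0$ again gives $b_d\propto a_d$. If $a_1\propto a_0$, taking $u=b_1$ gives $b_1\propto b_0$. In that case $q_1/q_0$ is constant, so $R$ has the same distribution in both arms. Every $b\in\mathcal B$ then implies a stratum effect of zero.

For part 2, the columns are $\pm e_x$ for $x\ne x_0$ and $\pm(1,\dots,1)^\top$ for $x_0$. They are nonzero and distinct within strata exactly when there are at least two strata. They are all distinct exactly when there are at least three. For part 3, the entries are nonzero, and only $d_2-d_1$ and $d_1$ can coincide. □

### B.6 Proof of Theorem 4.1

The symbol $\lesssim$ hides constants that depend only on $\epsilon$, $C$, $w$ and the dimension of $Z$. In Step 3 they may also depend on the distribution.

**Step 1: Expansions and coverage.** Each $f$ in (4) is smooth in $(z,\beta)$ near the compact convex set on which it is evaluated. Let $U(\bar q,\beta)$ be the summand of (4) for a fixed classifier $\bar q$. Since $\mathbb E[Z\mid R]=q(R)$, Taylor's theorem gives

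$$|\mathbb E\,U(\bar q,\beta)-\mathbb Ef(q;\beta)|\lesssim\|\bar q-q\|_{L^2}^2,\qquad|U(\bar q,\beta)-U(q,\beta)|\lesssim\|\bar q(R)-q(R)\|. \tag{7}$$

Condition on the training folds. Then $U(\hat q,\beta)$ is bounded and Lipschitz in $\beta$, with fixed constants. For such a class, the expected supremum of a centered sample mean is $O(n^{-1/2})$, uniformly over distributions (van der Vaart, 1998, Example 19.7 and Corollary 19.35). All cell probabilities are at least $\epsilon$, so

$$\sup_\beta\big\{\|\hat\Psi(\beta)-\Psi(\beta)\|+|\hat\theta(\beta)-\theta(\beta)|\big\}=O_p(n^{-1/2}). \tag{8}$$

The same argument applies to first derivatives in $\beta$.

At $\beta^\star$, Equation (7) and Chebyshev's inequality let us replace $\hat q$ by $q$ at a cost of $o_p(n^{-1/2})$. Linearizing in the cell probabilities gives

$$\sqrt n\big(\hat\Psi(\beta^\star),\,\hat\theta(\beta^\star)-\theta_w\big)=n^{-1/2}\sum_i\psi_i+o_p(1), \tag{9}$$

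where the $\psi_i$ are independent, centered and uniformly bounded, with covariance $V$. By (7) and the law of large numbers, $\hat V(\beta^\star)-V=o_p(1)$. With probability tending to one, $\hat V$ is bounded and Lipschitz in $\beta$ with fixed constants.

By Markov's inequality, the probability of noncoverage is at most

$$\mathbb P\Big\{\big\|n^{-1/2}\textstyle\sum_i\psi_i\big\|^2>(1/2+\operatorname{tr}V)/\alpha\Big\}+o(1)\le\alpha+o(1).$$

This proves part 1.

By (8), $\|\Psi(\beta)\|=O_p(n^{-1/2})$ at $\hat\beta$, and uniformly over all $\beta$ that contribute to $\widehat{CS}$. The rate and diameter claims therefore follow once we show that

$$|\theta(\beta)-\theta_w|\lesssim\|\Psi(\beta)\|\quad\text{for all }\beta. \tag{10}$$

**Step 2: The moments control a polynomial.** Put $A_j=\ell_j(a_j,\cdot)$ and $B_j=\ell_j(b_j,\cdot)$. Substituting $q_j=g_jA_j(q)$ gives $m_c(q;\beta)=\omega_c\,Q_c(q)$, where $\omega_c=\prod_jg_j^{c_j^-}\ge\epsilon^h$ and

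$$Q_c=\kappa^\star_c\prod_jA_j^{c_j^+}B_j^{c_j^-}-\kappa_c\prod_jA_j^{c_j^-}B_j^{c_j^+}.$$

Let $[Q_c]$ be the coefficient vector of $Q_c$ in the basis $H_c$. Then

$$\Psi_c(\beta)=\mathbb E[\omega_cH_cH_c^\top]\,[Q_c], \tag{11}$$

and the matrix in (11) does not depend on $\beta$ and has eigenvalues at least $\epsilon^{h+1}$.

**Step 3: Part 2.** If $\Psi(\beta)=0$, then every $Q_c$ is zero, so $b\in\mathcal B$. Theorem 3.2 and Lemma 3.1 give $\beta=\beta^\star$.

We next show that the Jacobian $\Gamma$ of $\Psi$ at $\beta^\star$ is injective. Take a direction $(\dot b,\dot\kappa)$ in which each $\dot b_j$ sums to zero. The derivative of $Q_c$ is

$$-\Big(\prod_jA_j^{|c_j|}\Big)\Big(\dot\kappa_c+\kappa_c^\star\sum_jc_j\frac{\dot B_j}{A_j}\Big).$$

By (11), a direction in the kernel of $\Gamma$ makes this polynomial zero for every $c$. Fix $j$ and a row with $c_j\ne0$. Multiplying the second factor by $\prod_{k:c_k\ne0}A_k$ shows that $A_j$ divides $\dot B_j\prod_{k\ne j:\,c_k\ne0}A_k$. Without ties, $A_j$ divides $\dot B_j$. So $\dot b_j$ is a multiple of $a_j$ that sums to zero, and $\dot b_j=0$. This holds for all $j$, and then $\dot\kappa=0$.

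The unique zero, the injective Jacobian and compactness give $\|\beta-\beta^\star\|\lesssim\|\Psi(\beta)\|$. This proves (10) and shows that $\hat\beta-\beta^\star=O_p(n^{-1/2})$. Since $\beta^\star$ is interior, the first-order condition yields

$$\hat\beta-\beta^\star=-(\Gamma^\top\Gamma)^{-1}\Gamma^\top\hat\Psi(\beta^\star)+o_p(n^{-1/2}).$$

By (9), $\sqrt n(\hat\theta_w-\theta_w)\to_d\mathcal N(0,\eta^\top V\eta)$, where $\eta=\big(-\Gamma(\Gamma^\top\Gamma)^{-1}\nabla\theta(\beta^\star),\,1\big)$. By Step 1, the sample analogues of $\eta$ and $V$ at $\hat\beta$ are consistent.

**Step 4: Part 3.** It suffices to prove (10) within a stratum, which we drop from the notation. Let $z=(q_{t,y}(R))_y$, whose entries lie in $[\epsilon,1]$. Let $\mathbb E_0$ denote expectation in the control cell, and let $\pi$ be the probability of the control cell divided by that of the treated cell. Define

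$$\delta=\pi\kappa^\star a_1-a_0,\qquad\delta'=\pi\kappa b_1-b_0,\qquad N=\delta b_0^\top-\delta'a_0^\top,\qquad M=N+N^\top.$$

As polynomials, $\pi Q_c(z)=z^\top Nz$. Hence $\|M\|\lesssim\|\Psi(\beta)\|$ by (11).

The density of $R$ in the treated cell relative to the control cell is $\rho=1+\delta^\top z/a_0^\top z$. It differs from $\rho'=1+\delta'^\top z/b_0^\top z$ by $z^\top Nz/\{(a_0^\top z)(b_0^\top z)\}$, which is $O(\|M\|)$. Taking products with $w$ entrywise and replacing $\rho$ by $\rho'$,

$$\theta(\beta)=\mathbb E_0\Big[\rho\,\frac{(wb_1)^\top z}{b_1^\top z}-\frac{(wb_0)^\top z}{b_0^\top z}\Big]=\mathbb E_0\Big[\frac{(w\delta')^\top z}{b_0^\top z}\Big]+O(\|M\|).$$

Similarly, $\theta_w=\mathbb E_0[(w\delta)^\top z/a_0^\top z]$. Subtracting,

$$\theta_w-\theta(\beta)=\mathbb E_0\Big[\frac{(wz)^\top Nz}{(a_0^\top z)(b_0^\top z)}\Big]+O(\|M\|).$$

It remains to show that $\|N\|\lesssim\|M\|$. Let $v=\mathbb E_0[z/a_0^\top z]$, which is bounded, and let $s=b_0^\top v$. We have $a_0^\top v=1$ and $\delta^\top v=\mathbb E_0[\rho]-1=0$. Therefore

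$$v^\top Mv=-2\,\delta'^\top v,\qquad Mv=s\delta-\delta'-(\delta'^\top v)\,a_0.$$

These identities give $\|s\delta-\delta'\|\lesssim\|M\|$. Now write

$$N=N_1+(s\delta-\delta')a_0^\top,\qquad N_1=\delta(b_0-sa_0)^\top.$$

The last term of $N$ is $O(\|M\|)$, so $\|N_1+N_1^\top\|\lesssim\|M\|$. Since $N_1$ has rank at most one, its Frobenius norm satisfies

$$\|N_1+N_1^\top\|_F^2=2\|N_1\|_F^2+2(\operatorname{tr}N_1)^2\ge2\|N_1\|_F^2.$$

Thus $\|N\|\lesssim\|M\|$. This proves (10) with a constant that does not depend on the distribution. □
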